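# Optimal Acceleration of Douglas Rachford Type Splitting under a Quadratic Upper Bound at One Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Known $O(1/N^2)$ objective bounds for accelerated Douglas Rachford splitting on $F=H+G$ assume Lipschitz gradients. We show that, for convex $H$ and $G$, it is enough that $G$ lies below a quadratic of curvature $\sigma$ touching it at a single minimizer $\lambda^\star$ of $F$. Under this hypothesis, methods that use only subgradients of $G$ cannot beat order $1/N$. Given $\sigma$ and $N$, we construct a splitting method with sinusoidal step sizes whose averaged output $\bar\lambda$ after $N$ iterations satisfies

$$F(\bar\lambda)-F(\lambda^\star)\le\sigma\Big(\sec\frac{\pi}{2N+2}-1\Big)\|\lambda_0-\lambda^\star\|^2 .$$

In dimension at least $4N+2$, no deterministic method with the same number of proximal or subgradient calls has a smaller constant. For upper bounds of any order $p\ge1$, a backtracking variant attains the optimal complexity $O(\varepsilon^{-1/p})$. It needs only the accuracy $\varepsilon$ and upper bounds on $p$ and on the initial distance.

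## 1 Introduction

Splitting methods minimize a sum by treating one term at a time. They are most useful when the terms are not differentiable but have cheap proximal maps. We study how fast they can solve the following problem.

**Problem 1.** *Minimize $F(\lambda)=H(\lambda)+G(\lambda)$ over $\lambda\in\mathbb R^d$.*

Throughout, $G$ is convex and finite, $H$ is closed, proper and convex, and $F$ has a minimizer $\lambda^\star$. By the sum rule there is $u^\star\in\partial G(\lambda^\star)$ with $-u^\star\in\partial H(\lambda^\star)$.

The manuscript [1] treats the case in which $\nabla H$ and $\nabla G$ are Lipschitz, with constants $\sigma_H$ and $\sigma_G$. Its main result, Theorem 2, bounds the error after $N$ Douglas Rachford steps with momentum. With the largest permitted step size, the bound derived in its proof is

$$\frac{2(\sigma_H\sigma_G^2)^{1/3}\,\|\lambda_0-\lambda^\star\|^2}{(N+1)^2}. \tag{1}$$

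We replace both Lipschitz conditions by one inequality, for one function, at one point.

**Assumption 1.** *For some $\sigma>0$ and all $\lambda$,*
$$G(\lambda)\le G(\lambda^\star)+\langle u^\star,\lambda-\lambda^\star\rangle+\frac\sigma2\|\lambda-\lambda^\star\|^2 .$$

This holds if $\nabla G$ is $\sigma$-Lipschitz. It also holds, for some $\sigma$, if $G$ is Lipschitz and twice differentiable at $\lambda^\star$. A third example is the square of an arbitrary norm of $B\lambda-b$ when $B\lambda^\star=b$. In that case $G$ can have kinks in every neighborhood of $\lambda^\star$.

We prove three results.

- **Acceleration (Theorem 1).** Under Assumption 1, with $N$ fixed in advance, Algorithm 1 has error at most $\sigma(\sec\frac{\pi}{2N+2}-1)\|\lambda_0-\lambda^\star\|^2$. The best earlier rate that we know under this assumption is $O(1/N)$. Under the hypotheses of [1], the new bound is smaller than (1) for every $N$.
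- **Exact optimality (Theorem 2).** This is the minimax error under Assumption 1, for deterministic methods in sufficiently high dimension.
- **Other orders of growth (Theorem 3).** If the quadratic term is replaced by $L\|\lambda-\lambda^\star\|^p$ with $p\ge1$, the optimal number of calls in the same model has order $R(L/\varepsilon)^{1/p}$, where $R$ bounds the initial distance. Algorithm 2 attains it from $\varepsilon$, $R$ and an upper bound on $p$.

### 1.1 Terminology and Notation

The norm $\|\cdot\|$ is Euclidean. For $t>0$ the proximal map of $f$ is
$$J_{t\partial f}(y)=\arg\min_\lambda\ tf(\lambda)+\tfrac12\|\lambda-y\|^2 .$$
A *call* to $f$ at $y$ returns either $J_{t\partial f}(y)$ and the value of $f$ there, for a chosen $t>0$, or $f(y)$ and a subgradient at $y$.

We subtract the affine parts of $G$ and $H$ at the solution by setting
$$g(\lambda)=G(\lambda)-G(\lambda^\star)-\langle u^\star,\lambda-\lambda^\star\rangle,\qquad h(\lambda)=H(\lambda)-H(\lambda^\star)+\langle u^\star,\lambda-\lambda^\star\rangle .$$
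These functions are convex and nonnegative, they vanish at $\lambda^\star$, and $g+h=F-F(\lambda^\star)$.

### 1.2 Splitting Methods

Douglas Rachford splitting (DRS) and Peaceman Rachford splitting are built from the reflections $2J_{\tau\partial H}-I$ and $2J_{\tau\partial G}-I$ [2]. Our method also alternates proximal steps with reflections. Its step size rises and then falls, and the argument of the $G$-step is corrected by a weighted sum of past subgradients.

Fix $N\ge1$, a scale $\tau>0$, a number $\rho\ge1$, and angles $0=\theta_0<\theta_1<\dots<\theta_{N+1}=\pi$. Put $\tau_k=\tau\sin\theta_k$ and $\eta_k=\tau\cos\theta_k$. For $0\le k\le N$, put
$$\delta_k=\frac{\theta_{k+1}-\theta_k}{2},\qquad a_k=\tau_k+\tau_{k+1},\qquad b_k=\tan\delta_k,\qquad t_k=\tau_k-b_k(\tau-\eta_k).$$
The sum-to-product formulas give
$$a_kb_k=\eta_k-\eta_{k+1},\qquad \tau_{k+1}-\tau_k=b_k(\eta_k+\eta_{k+1}). \tag{2}$$
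In particular $\sum_{k=0}^N a_kb_k=2\tau$. We also have
$$t_k=\tau_{k+1}-b_k(\tau+\eta_{k+1})=\frac{a_k(1+b_k^2)}2-\tau b_k=\frac{2\tau\sin(\theta_k/2)\cos(\theta_{k+1}/2)}{\cos\delta_k}. \tag{3}$$
The first expression follows from (2). The second is the mean of the first and the definition of $t_k$. The third is the definition written in half angles. Thus $t_0=t_N=0$, and $t_k>0$ for $0<k<N$.

---

**Algorithm 1** Sine-step splitting

**Require:** $\lambda_0\in\mathbb R^d$, the parameters above, $y_0=m_0=0$

1: **for** $k=0,1,\dots,N$ **do**

2: $\quad\hat\lambda_k=\lambda_0+y_k-b_km_k$

3: $\quad$**if** $0<k<N$ **then** $\lambda_k=J_{t_k\partial G}(\hat\lambda_k)$, $\ v_k=(\hat\lambda_k-\lambda_k)/t_k$

4: $\quad$**else** $\lambda_k=\hat\lambda_k$, and choose any $v_k\in\partial G(\lambda_k)$

5: $\quad y_{k+1/2}=y_k-a_kv_k$, $\ m_{k+1}=m_k+a_kb_kv_k$

6: $\quad$**if** $k=N$ **then** exit the loop

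7: $\quad\hat\lambda_{k+1/2}=\lambda_0+\rho\,y_{k+1/2}$, $\ \lambda_{k+1/2}=J_{\rho\tau_{k+1}\partial H}(\hat\lambda_{k+1/2})$

8: $\quad y_{k+1}=y_{k+1/2}+\frac2\rho(\lambda_{k+1/2}-\hat\lambda_{k+1/2})$

9: **end for**

10: **return** $\bar\lambda=\sum_{k=0}^{N-1}\tau_{k+1}\lambda_{k+1/2}\big/\sum_{k=0}^{N-1}\tau_{k+1}$

---

The pass $k=N$ does not affect $\bar\lambda$. It is needed only for the analysis and for the stopping test in Section 6. Computing $\bar\lambda$ therefore takes $N$ calls to $G$ and $N$ calls to $H$.

### 1.3 Optimality Conditions and Residuals

The subproblems of Algorithm 1 give
$$v_k\in\partial G(\lambda_k),\qquad \lambda_k=\lambda_0+y_k-b_km_k-t_kv_k\qquad(0\le k\le N). \tag{4}$$
For $k<N$ they also give a subgradient $q_k\in\partial H(\lambda_{k+1/2})$ with
$$\lambda_{k+1/2}=\lambda_0+\rho(y_{k+1/2}-\tau_{k+1}q_k),\qquad y_{k+1}=y_{k+1/2}-2\tau_{k+1}q_k. \tag{5}$$

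As a residual we use the weighted variance of the subgradients of $G$:
$$V=2\tau\sum_{k=0}^Na_kb_k\|v_k\|^2-\|m_{N+1}\|^2=\min_u\ 2\tau\sum_{k=0}^Na_kb_k\|v_k-u\|^2 . \tag{6}$$
The two expressions agree because $\sum a_kb_k=2\tau$ and $m_{N+1}=\sum a_kb_kv_k$.

## 2 Optimal Splitting Methods

In this section $R=\|\lambda_0-\lambda^\star\|$.

### 2.1 Nesterov Acceleration, FISTA and OptISTA

When $\nabla G$ is $\sigma$-Lipschitz, FISTA [3] carries Nesterov's acceleration over to Problem 1, with error at most $2\sigma R^2/(N+1)^2$. OptISTA, due to Jang, Das Gupta and Ryu [4], lowers the leading constant from $2$ to $1$. It is exactly optimal for methods that use $\nabla G$ and the proximal map of $H$.

### 2.2 Fast ADMM and Fast DRS

Goldfarb, Ma and Scheinberg [5] accelerate alternating linearization. Goldstein, O'Donoghue, Setzer and Baraniuk [6] accelerate ADMM, and Patrinos, Stella and Bemporad [7] accelerate DRS, in both cases with a quadratic term. Abbaszadehpeivasti and Zamani [8] conjecture an accelerated DRS bound for a general smooth term. In the form of Problem 1, all of these assume a globally Lipschitz gradient.

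### 2.3 Methods without Lipschitz Gradients

Averaged DRS has objective error $O(1/N)$ when one term is Lipschitz on bounded sets [9]. Goujaud, Taylor and Dieuleveut [10] study convex functions with a quadratic upper bound about their minimizers. Their Theorem 2.3 shows that, for $G=\frac\sigma2\|\cdot\|_\infty^2$ in dimension $N+1$, methods moving in the span of $N$ subgradients have worst-case error at least $\sigma R^2/(2N+2)$. They extend this to general black-box first-order methods.

With $H=0$, that example satisfies Assumption 1. Hence no method that sees $G$ only through subgradients can be accelerated in our setting.

## 3 Preliminary Results

Call the parameters *admissible* if there is $\nu\ge0$ such that
$$\rho^{-1}+\nu b_k=1\quad(0\le k\le N),\qquad 2\tau\nu\le a_0. \tag{7}$$
Any angles are admissible with $\rho=1$ and $\nu=0$. In this section we assume (7), but not Assumption 1.

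For integer and half-integer $j$, write $x_j=\lambda_j-\lambda^\star$. Set $\tilde v_k=v_k-u^\star\in\partial g(\lambda_k)$ and $\tilde q_k=q_k+u^\star\in\partial h(\lambda_{k+1/2})$. Define
$$Y_k=y_k+\frac{x_0}{\rho}-\tau_ku^\star,\qquad Y_{k+1/2}=y_{k+1/2}+\frac{x_0}{\rho}+\tau_{k+1}u^\star,\qquad M_k=m_k-\nu x_0-(\tau-\eta_k)u^\star .$$
By (2), (4), (7) and the definition of $t_k$, the $G$-step reads
$$Y_{k+1/2}=Y_k-a_k\tilde v_k,\qquad M_{k+1}=M_k+a_kb_k\tilde v_k,\qquad x_k+t_k\tilde v_k=Y_k-b_kM_k. \tag{8}$$
By (5), the $H$-step reads
$$Y_{k+1}=Y_{k+1/2}-2\tau_{k+1}\tilde q_k,\qquad x_{k+1/2}=\frac\rho2\,(Y_{k+1/2}+Y_{k+1}). \tag{9}$$
The energies are $E_k=\|Y_k\|^2+\|M_k\|^2$ and $E_{k+1/2}=\|Y_{k+1/2}\|^2+\|M_{k+1}\|^2$. In particular,
$$E_0=(\rho^{-2}+\nu^2)\|x_0\|^2 .$$

**Lemma 1.** *The energies satisfy*
$$E_k-E_{k+1/2}=2a_k\big(\langle\tilde v_k,x_k\rangle-\tau b_k\|\tilde v_k\|^2\big)\qquad(0\le k\le N),$$
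$$E_{k+1/2}-E_{k+1}\ge\frac{4\tau_{k+1}}{\rho}\,h(\lambda_{k+1/2})\ge0\qquad(0\le k<N).$$

*Proof.* Expanding the squares with (8) gives
$$\begin{aligned}E_k-E_{k+1/2}&=2a_k\langle\tilde v_k,Y_k-b_kM_k\rangle-a_k^2(1+b_k^2)\|\tilde v_k\|^2\\&=2a_k\langle\tilde v_k,x_k\rangle+a_k\big(2t_k-a_k(1+b_k^2)\big)\|\tilde v_k\|^2 .\end{aligned}$$
The first claim now follows from (3). By (9),
$$E_{k+1/2}-E_{k+1}=\langle Y_{k+1/2}-Y_{k+1},\,Y_{k+1/2}+Y_{k+1}\rangle=\frac{4\tau_{k+1}}\rho\langle\tilde q_k,x_{k+1/2}\rangle .$$
The subgradient inequality gives $\langle\tilde q_k,x_{k+1/2}\rangle\ge h(\lambda_{k+1/2})$. □

Lemma 1 controls $g$ and $h$ along two different sequences. With a Lipschitz gradient one can pass from one sequence to the other at a quadratic cost, as [1] does. That argument is unavailable here. The next lemma replaces it: the two sequences have exactly the same weighted average. Let
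$$A=\frac2\rho\sum_{k=0}^{N-1}\tau_{k+1}=\frac1\rho\sum_{k=0}^Na_k .$$

**Lemma 2.** *The weights $a_0-2\tau\nu,a_1,\dots,a_N$ are nonnegative and sum to $A$. Moreover,*
$$A\bar\lambda=(a_0-2\tau\nu)\lambda_0+\sum_{k=1}^Na_k\lambda_k .$$

*Proof.* Nonnegativity follows from (7). So does the sum, because $(1-\rho^{-1})\sum a_k=\nu\sum a_kb_k=2\tau\nu$.

By (8), (2) and (3),
$$\begin{aligned}&\tau_kY_k+\tau_{k+1}Y_{k+1/2}+(\tau+\eta_{k+1})M_{k+1}-(\tau+\eta_k)M_k\\&\qquad=a_k\Big(Y_k-b_kM_k-\big[\tau_{k+1}-b_k(\tau+\eta_{k+1})\big]\tilde v_k\Big)=a_kx_k .\end{aligned}$$
Sum this over $0\le k\le N$. We have $\tau_0=\tau_{N+1}=0$, $\eta_0=\tau$, $\eta_{N+1}=-\tau$ and $M_0=-\nu x_0$. Together with (9), this gives
$$\sum_{k=0}^Na_kx_k=\sum_{k=0}^{N-1}\tau_{k+1}(Y_{k+1/2}+Y_{k+1})-2\tau M_0=A(\bar\lambda-\lambda^\star)+2\tau\nu x_0 .$$
Rearranging proves the lemma. □

To combine the two lemmas, define
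$$D_k=\langle\tilde v_k,x_k\rangle-g(\lambda_k)=\sup_\lambda\big\{\langle\tilde v_k,\lambda-\lambda^\star\rangle-g(\lambda)\big\}\ge0 \tag{10}$$
and
$$\Gamma=\sum_{k=0}^Na_kg(\lambda_k)-Ag(\bar\lambda).$$
The supremum in (10) is attained at $\lambda_k$ because $\tilde v_k\in\partial g(\lambda_k)$.

**Lemma 3.** *We have $\Gamma\ge0$ and*
$$2A\big(F(\bar\lambda)-F(\lambda^\star)\big)\le E_0-\|M_{N+1}\|^2+2\sum_{k=0}^Na_k\big(\tau b_k\|\tilde v_k\|^2-D_k\big)-2\Gamma. \tag{11}$$
*If $\rho=1$, this becomes*
$$2A\big(F(\bar\lambda)-F(\lambda^\star)\big)\le\|x_0\|^2+V-2\sum_{k=0}^Na_kD_k-2\Gamma. \tag{12}$$

*Proof.* Lemma 2 and the convexity of $g$ give $\Gamma\ge2\tau\nu\,g(\lambda_0)\ge0$. Add all the relations of Lemma 1, and use (10) and the convexity of $h$. The result is
$$E_0-E_{N+1/2}\ge2\sum_{k=0}^Na_k\big(g(\lambda_k)+D_k-\tau b_k\|\tilde v_k\|^2\big)+2Ah(\bar\lambda).$$
Since $E_{N+1/2}\ge\|M_{N+1}\|^2$, this implies (11).

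If $\rho=1$, then $\nu=0$ and $M_{N+1}=\sum a_kb_k\tilde v_k$. The variance (6) does not change when $u^\star$ is subtracted from each $v_k$. Hence $V=2\tau\sum a_kb_k\|\tilde v_k\|^2-\|M_{N+1}\|^2$, and (12) follows. □

## 4 Fast Splitting for Non-Differentiable Problems

In Sections 4 and 5 the angles are equally spaced:
$$\delta=\frac{\pi}{2N+2},\qquad\theta_k=2k\delta. \tag{13}$$
Then $b_k=\tan\delta$ for every $k$, and $\sum a_k=2\tau\cot\delta$.

**Theorem 1.** *Let Assumption 1 hold. Run Algorithm 1 with the angles (13), $\tau=\frac{\cot\delta}{2\sigma}$ and $\rho=\sec\delta$. Then*
$$F(\bar\lambda)-F(\lambda^\star)\le\sigma\Big(\sec\frac{\pi}{2N+2}-1\Big)\|\lambda_0-\lambda^\star\|^2\le\frac{4(\sqrt2-1)\,\sigma\|\lambda_0-\lambda^\star\|^2}{(N+1)^2}.$$

*Proof.* Take $\nu=(1-\cos\delta)\cot\delta$, so that $\rho^{-1}+\nu\tan\delta=1$. Since $1-\cos\delta\le\sin^2\delta$, we have $2\tau\nu\le2\tau\sin\delta\cos\delta=a_0$. The parameters are therefore admissible.

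Assumption 1 and (10) give
$$D_k\ge\sup_x\Big\{\langle\tilde v_k,x\rangle-\frac\sigma2\|x\|^2\Big\}=\frac{\|\tilde v_k\|^2}{2\sigma}=\tau b_k\|\tilde v_k\|^2 .$$
By (11), the error is at most $E_0/(2A)$. Here
$$E_0=\big(\cos^2\delta+(1-\cos\delta)^2\cot^2\delta\big)\|x_0\|^2=2(1-\cos\delta)\cot^2\delta\,\|x_0\|^2,\qquad A=\frac{\cos\delta\cot^2\delta}{\sigma}.$$
This proves the first bound. The second holds because $(\sec\delta-1)/\delta^2$ is increasing and $\delta\le\pi/4$. □

The bound is asymptotic to $\frac{\pi^2}{8}\sigma\|\lambda_0-\lambda^\star\|^2/N^2$. Under the hypotheses of [1], either function may play the role of $G$, so we can take
$$\sigma=\min(\sigma_H,\sigma_G)\le(\sigma_H\sigma_G^2)^{1/3}.$$
Since $4(\sqrt2-1)<1.66$, Theorem 1 improves (1) for every $N$. If $N$ is not known in advance, separate runs with $N=1,2,4,\dots$ keep the order $1/N^2$ with a larger constant.

When $G$ does have a Lipschitz gradient, the step sizes can be doubled.

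**Corollary 1.** *Let $\nabla G$ be $\sigma$-Lipschitz. Run Algorithm 1 with the angles (13), $\tau=\sigma^{-1}\cot\delta$ and $\rho=1$. Then*
$$F(\bar\lambda)-F(\lambda^\star)\le\frac\sigma4\tan^2\Big(\frac{\pi}{2N+2}\Big)\|\lambda_0-\lambda^\star\|^2 .$$

*Proof.* Now $V=\frac2\sigma\min_u\sum a_k\|v_k-u\|^2$. As before $D_k\ge\|\tilde v_k\|^2/(2\sigma)$, so $2\sum a_kD_k\ge V/2$. The standard inequality for smooth convex functions [11, Theorem 2.1.5] gives
$$G(\lambda_k)-G(\bar\lambda)-\langle\nabla G(\bar\lambda),\lambda_k-\bar\lambda\rangle\ge\frac1{2\sigma}\|v_k-\nabla G(\bar\lambda)\|^2 .$$
Multiply by $a_k$ and sum. By Lemma 2 the left side sums to $\Gamma$, so $2\Gamma\ge V/2$. Then (12) bounds the error by $\|x_0\|^2/(2A)$, where $A=2\sigma^{-1}\cot^2\delta$. □

The leading constant is $\pi^2/16<0.62$, compared with $1$ for OptISTA. This does not contradict the lower bound of [4], which allows no proximal calls to $G$. We do not claim that Corollary 1 is optimal.

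## 5 Global Lower Bounds

We consider arbitrary deterministic methods. Each call, and the output, may depend in any way on the earlier replies. A subgradient call returns the subgradient of least norm. A *block* is a maximal string of consecutive calls to the same function, so a method with $2N$ calls, in any order, has at most $2N$ blocks. By translation we take $\lambda_0=0$.

Index the coordinates of $\mathbb R^{2N+1}$ by $0,\dots,2N$. Let $P_j$ project onto coordinates $0,\dots,j$, with $P_{-1}=0$. For $u,w\in\mathbb R^{2N+1}$ and $\alpha,\beta\in\mathbb R$, define
$$\begin{aligned}G_0(x)&=\max_{j=0,2,\dots,2N}\ \max\big\{\langle P_ju,x\rangle,\ \langle P_jw,x\rangle-\beta\big\},\\ H_0(x)&=\max_{j=-1,1,\dots,2N-1}\ \max\big\{-\langle u,x\rangle,\ -\langle P_ju,x\rangle,\ \alpha-\langle P_jw,x\rangle\big\}.\end{aligned} \tag{14}$$
The next lemma is a resisting oracle argument [12], with the alternating chain used for proximal oracles by Woodworth and Srebro [13].

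**Lemma 4.** *Consider a deterministic method on $\mathbb R^d$ that makes at most $K$ calls in at most $2N$ blocks, where $d\ge K+2N+2$. There is $U\in\mathbb R^{d\times(2N+1)}$ with orthonormal columns such that, for $G=G_0\circ U^T$ and $H=H_0\circ U^T$, its output satisfies $F(\bar\lambda)\ge\alpha-\beta$.*

*Proof.* Since $P_iP_j=P_{\min(i,j)}$, we have $G_0\circ P_j\le G_0$ for even $j$, and $H_0\circ P_j\le H_0$ for odd $j$.

Suppose that $f\circ P_j\le f$ and $y=P_jy$. Applying $P_j$ does not increase the proximal objective at $y$, so $J_{t\partial f}(y)$ lies in the range of $P_j$. If $q\in\partial f(y)$, then for all $x$,
$$f(x)\ge f(P_jx)\ge f(y)+\langle P_jq,x-y\rangle .$$
Thus $P_jq\in\partial f(y)$, and the subgradient of least norm also lies in the range of $P_j$.

We choose the columns of $U$ during the run. At *level* $j$, the columns $0,\dots,j$ have been fixed. The initial level is $-1$. When $G$ is called at an odd level, or $H$ at an even level, raise the level by one. Choose the new column orthogonal to the earlier columns and to all query points so far, including the current one.

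Consider a call to $f\circ U^T$ at $y$, with $f\in\{G_0,H_0\}$, and let $j$ be the level after this adjustment. Then $f\circ P_j\le f$. Also $U^Ty$ lies in the range of $P_j$, because all later columns will be orthogonal to $y$. We have
$$J_{t\partial(f\circ U^T)}(y)=y+U\big(J_{t\partial f}(U^Ty)-U^Ty\big),\qquad\partial(f\circ U^T)(y)=U\,\partial f(U^Ty).$$
Hence the reply depends only on the columns already fixed.

Each block raises the level at most once, so the final level is at most $2N-1$. Choose the remaining columns orthogonal to all queries and to $\bar\lambda$. The bound on $d$ permits this. Then $x=U^T\bar\lambda$ satisfies $x=P_{2N-1}x$, and
$$F(\bar\lambda)\ge\langle w,x\rangle-\beta+\alpha-\langle P_{2N-1}w,x\rangle=\alpha-\beta .\qquad\square$$

If $\xi$ minimizes $G_0+H_0$ with multiplier $u$, then $\lambda^\star=U\xi$ minimizes $F$ with multiplier $u^\star=Uu$. Upper growth bounds pass from $G_0$ to $G$, since $\|U^T\lambda-\xi\|\le\|\lambda-U\xi\|$.

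**Theorem 2.** *Let $\sigma,R>0$ and $0<c<1$. For every method as in Lemma 4, there are piecewise linear convex $G$ and $H$ satisfying Assumption 1, with $\|\lambda_0-\lambda^\star\|=R$, such that*
$$F(\bar\lambda)-F(\lambda^\star)\ge c\,\sigma\Big(\sec\frac{\pi}{2N+2}-1\Big)R^2 .$$
*In particular, for $d\ge4N+2$, the first bound of Theorem 1 is the exact minimax error of deterministic methods with $2N$ calls.*

*Proof.* We first construct an example with $\sigma=1$, using the angles (13). Fix $\zeta>0$ and put $\xi_0=\zeta$ and $u_0=w_0=-2/\zeta$. For $1\le k\le N$ and $i\in\{2k-1,2k\}$, let $s_i=(-1)^{i+1}$ and
$$\xi_i=\sqrt{\frac{\sin\theta_k}{\sin(\theta_k-s_i\delta)}},\qquad u_i=\big(1-\cos\delta+s_i\sin\delta\cot k\delta\big)\xi_i,\qquad w_i=\frac{2s_i\sin\delta}{\sin\theta_k}\,\xi_i .$$
In (14), take $\beta=0$ and $\alpha=2(N+1)(1-\cos\delta)$.

*Step 1: the quadratic bound on $G_0$.* For $i\in\{2k-1,2k\}$, the identity $2/\sin\theta_k=\cot k\delta+\tan k\delta$ gives
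$$(\xi-u)_i=(\cos\delta-s_i\sin\delta\cot k\delta)\,\xi_i,\qquad(\xi-u+w)_i=(\cos\delta+s_i\sin\delta\tan k\delta)\,\xi_i .$$
Let $S=\xi_{2k-1}^2+\xi_{2k}^2$. Then $\xi_{2k-1}^2-\xi_{2k}^2=S\tan\delta\cot\theta_k$. Both $z=-\cot k\delta$ and $z=\tan k\delta$ solve $z^2+2z\cot\theta_k=1$. For either root,
$$\sum_{i=2k-1}^{2k}(\cos\delta+s_iz\sin\delta)^2\xi_i^2=S\big(\cos^2\delta+\sin^2\delta\,(z^2+2z\cot\theta_k)\big)=S .$$
So $\xi$, $\xi-u$ and $\xi-u+w$ have the same norm on each of these coordinate pairs.

Let $v$ be $P_ju$ or $P_jw$, with $j$ even. The vector $\xi-u+v$ equals $\xi_0$ in coordinate $0$. On each pair it equals one of the three vectors above. Therefore $\|\xi-u+v\|=\|\xi\|$, which means that $\langle v-u,\xi\rangle=-\frac12\|v-u\|^2$. It follows that
$$\langle v-u,x\rangle=\langle v-u,x-\xi\rangle-\tfrac12\|v-u\|^2\le\tfrac12\|x-\xi\|^2 .$$
Since $u$ is itself one of the slopes in $G_0$, we obtain
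$$\langle u,x\rangle\le G_0(x)\le\langle u,x\rangle+\tfrac12\|x-\xi\|^2 . \tag{15}$$

*Step 2: optimality of $\xi$.* Regroup the coordinates as $B_k=\{2k,2k+1\}\cap\{1,\dots,2N\}$, for $0\le k\le N$. The numbers $\xi_i^2$ with $i\in B_k$ share the denominator $\sin((2k+1)\delta)$. Hence
$$\sum_{i\in B_k}\xi_i^2=\frac{\sin\theta_k+\sin\theta_{k+1}}{\sin((2k+1)\delta)}=2\cos\delta\quad(0\le k\le N),\qquad\sum_{i\in B_k}w_i\xi_i=0\quad(0<k<N).$$
Using $\cot k\delta\,\sin\theta_k=1+\cos\theta_k$, we find for $1\le k\le N$ that
$$\sum_{i\in B_k}u_i\xi_i=2\cos\delta\,(1-\cos\delta)+\frac{\sin\delta\,(\cos\theta_{k+1}-\cos\theta_k)}{\sin((2k+1)\delta)}=-2(1-\cos\delta).$$
For $k=N$ the missing index would contribute zero, because $\theta_{N+1}=\pi$.

The first two coordinates give $u_1\xi_1=2\cos\delta$, $w_1\xi_1=2$ and $u_0\xi_0=w_0\xi_0=-2$. Adding these contributions, we get for $0\le k\le N$
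$$\langle P_{2k-1}w,\xi\rangle=0,\qquad-\langle P_{2k-1}u,\xi\rangle=2k(1-\cos\delta)\le\alpha,\qquad-\langle u,\xi\rangle=\alpha .$$
Thus the piece $-\langle u,x\rangle$ of $H_0$ is active at $\xi$, and $-u\in\partial H_0(\xi)$. By (15), $u\in\partial G_0(\xi)$. So $\xi$ minimizes $G_0+H_0$, the minimum is $0$, and Assumption 1 holds with $\sigma=1$.

*Step 3: scaling.* We have $\|\xi\|^2=\zeta^2+2(N+1)\cos\delta$. Choose $\zeta$ small enough that $\alpha/\|\xi\|^2\ge c(\sec\delta-1)$. With $\kappa=R/\|\xi\|$, replace $(\xi,u,w,\alpha)$ by $(\kappa\xi,\sigma\kappa u,\sigma\kappa w,\sigma\kappa^2\alpha)$. The new example has curvature constant $\sigma$ and a minimizer of norm $R$. Lemma 4 completes the proof. □

## 6 Backtracking

We now allow any order of growth at the solution, with unknown constants.

**Assumption 2.** *For some $L>0$ and $p\ge1$, we have $g(\lambda)\le L\|\lambda-\lambda^\star\|^p$ for all $\lambda$.*

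Lipschitz functions give $p=1$, and Hölder continuous gradients give $1<p\le2$. When $p>2$, the function $g$ is flatter at $\lambda^\star$ than a quadratic. The following method doubles the number of iterations until the residual (6) certifies the required accuracy.

---

**Algorithm 2** Sine-step splitting with backtracking

**Require:** $\lambda_0\in\mathbb R^d$, $\varepsilon>0$, $R>0$, $\gamma\ge1$

1: **for** $n=2,4,8,\dots$ **do**

2: $\quad N=n-1$, $\ \rho=1$, $\ \theta_k=2\arctan\big[(k/(n-k))^\gamma\big]$ for $0\le k<n$, $\ \theta_n=\pi$

3: $\quad$choose $\tau$ so that $A=2\tau\sum_{k=1}^N\sin\theta_k=R^2/\varepsilon$

4: $\quad$run Algorithm 1 from $\lambda_0$, and compute $V$ by (6)

5: $\quad$**if** $V\le R^2$ **then return** $\bar\lambda$

6: **end for**

---

**Lemma 5.** *For each $\gamma\ge1$ there is $c_\gamma\in(0,1]$ with the following property. Let Assumption 2 hold with $p\le\gamma$, and let $\|\lambda_0-\lambda^\star\|\le R$. Then the test in line 5 succeeds whenever $X:=L(R/n)^p/\varepsilon\le c_\gamma$.*

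*Proof.* The letter $C$ denotes constants that depend only on $\gamma$. For an index $k$, write $j=\min(k,N-k)$ and $T_k=\tan(\theta_k/2)$.

*Step 1: the parameters.* Since $\theta_{n/2}=\pi/2$, we have $b_k\le1$. For $0<k<N$, equation (3) gives
$$\frac{2\tau b_k}{t_k}=\frac{T_{k+1}}{T_k}-1=\Big(1+\frac1k\Big)^\gamma\Big(1+\frac1{N-k}\Big)^\gamma-1\le\Big(1+\frac1j\Big)^{2\gamma}-1\le\frac{4^\gamma}{j}. \tag{16}$$
The last step uses the convexity of $s\mapsto(1+s)^{2\gamma}$ on $[0,1]$.

For $i\le n/2$ we have $\sin\theta_i\le2T_i\le2(2i/n)^\gamma$, and $\theta_{n-i}=\pi-\theta_i$. At least $n/2$ indices satisfy $n/4\le i\le3n/4$, and for these $\sin\theta_i\ge3^{-\gamma}$. Consequently
$$a_k\le C\tau\Big(\frac{j+1}n\Big)^\gamma,\qquad b_0=b_N\le Cn^{-\gamma},\qquad\tau\le\frac{CR^2}{\varepsilon n}. \tag{17}$$

*Step 2: one iteration.* Suppose $E_k\le2R^2$. By (8),
$$\|x_k+t_k\tilde v_k\|\le\sqrt{(1+b_k^2)E_k}\le2R .$$
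Since $\langle\tilde v_k,x_k\rangle\ge0$, this implies $\|x_k\|\le2R$ and $t_k\|\tilde v_k\|\le2R$. Assumption 2 and (10) give
$$D_k\ge r\|\tilde v_k\|-Lr^p\qquad\text{for all }r\ge0. \tag{18}$$
We claim that
$$3\tau b_k\|\tilde v_k\|^2\le D_k+e_k,\qquad\text{where}\quad e_k=\begin{cases}L(3\cdot4^\gamma R/j)^p,&0<k<N,\\ 3\tau b_k(3^pLR^{p-1})^2,&k\in\{0,N\}.\end{cases}$$
For $0<k<N$, inequality (16) bounds the left side by $r\|\tilde v_k\|$ with $r=3\cdot4^\gamma R/j$, and (18) applies. For $k\in\{0,N\}$, we have $D_k\le\langle\tilde v_k,x_k\rangle\le2R\|\tilde v_k\|$. Comparing this with (18) at $r=3R$ gives $\|\tilde v_k\|\le3^pLR^{p-1}$. This proves the claim.

Since $\langle\tilde v_k,x_k\rangle\ge D_k$, the claim and Lemma 1 yield
$$E_{k+1/2}+4\tau a_kb_k\|\tilde v_k\|^2\le E_k+2a_ke_k. \tag{19}$$

*Step 3: summation.* By (17) and $p\le\gamma$, each interior index satisfies
$$a_ke_k\le C\tau(j/n)^\gamma L(R/j)^p\le C\tau L(R/n)^p\le CR^2X/n .$$
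The two end indices satisfy $a_ke_k\le C\tau^2n^{-2\gamma}L^2R^{2p-2}\le CR^2X^2$. We can therefore choose $c_\gamma$ so that $X\le c_\gamma$ implies $2\sum a_ke_k\le R^2$.

We have $E_0\le R^2$ and $E_{k+1}\le E_{k+1/2}$. Induction with (19) shows that $E_k\le2R^2$ for all $k\le N$, so (19) holds at every step. Summing it gives $4\tau\sum a_kb_k\|\tilde v_k\|^2\le2R^2$. Taking $u=u^\star$ in (6), we conclude that $V\le R^2$. □

**Theorem 3.** *Let $1\le p\le\gamma$ and $L,R,\varepsilon>0$.*

*(a) Let Assumption 2 hold, with $\|\lambda_0-\lambda^\star\|\le R$. Then Algorithm 2 returns a point with $F(\bar\lambda)-F(\lambda^\star)\le\varepsilon$ after at most*
$$C_\gamma\big(1+R(L/\varepsilon)^{1/p}\big)$$
*calls, where $C_\gamma$ depends only on $\gamma$.*

*(b) For every method as in Lemma 4, there is a problem satisfying Assumption 2, with $\|\lambda_0-\lambda^\star\|=R$, on which*
$$F(\bar\lambda)-F(\lambda^\star)\ge L\Big(\frac{R}{2N+1}\Big)^p .$$

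*Proof.* (a) If the test succeeds, then (12) bounds the error by $(R^2+V)/(2A)\le\varepsilon$. By Lemma 5, it succeeds once $n\ge c_\gamma^{-1}R(L/\varepsilon)^{1/p}$. A run uses $2n-1$ calls and $n$ doubles, so the total is less than four times the final value of $n$.

(b) Put $r=R/(2N+1)$ and $\ell=pLr^{p-1}$. In (14), take $u=0$, $\alpha=0$, $\beta=-Lr^p$ and
$$w_i=\frac{(-1)^{i+1}\ell}{\sqrt{2N+1}},\qquad\text{and set}\qquad\xi_i=\frac{R}{\sqrt{2N+1}}\qquad(0\le i\le2N).$$
Then $\langle P_jw,\xi\rangle$ equals $0$ for odd $j$, and $-\ell r$ for even $j$. Hence $H_0\ge0=H_0(\xi)$. For even $j$, the convexity of $s\mapsto Ls^p$ gives
$$\langle P_jw,x\rangle-\beta\le Lr^p+\ell\big(\|x-\xi\|-r\big)\le L\|x-\xi\|^p .$$
Thus $0\le G_0(x)\le L\|x-\xi\|^p$, and $\xi$ is a minimizer with value $0$. Lemma 4 gives an error of at least $\alpha-\beta=Lr^p$. □

## 7 Relation to Other Work

- **The source result.** Theorem 1 weakens the hypotheses of [1, Theorem 2] and lowers its bound, using a different iteration. Our method fixes $N$ in advance and returns an average. We make no claim about the momentum iteration of [1] under Assumption 1.
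- **Upper growth conditions.** Assumption 1 is a composite, single-point form of the condition studied in [10], which also treats more general growth bounds. For the quadratic case, Theorems 1 and 2 show that proximal access to $G$ changes the rate from $1/N$ to $1/N^2$.
- **Varying step sizes.** Chambolle and Pock [14] accelerate a primal-dual method by varying its step sizes, when one term or its conjugate is strongly convex. The rising part of our schedule, and the energy in Lemma 1, are in that spirit. OptISTA [4] also uses horizon-dependent steps to make two sequences meet at the end, but its analysis needs smoothness between iterates. The averaging identity of Lemma 2 is what removes that need here.
- **Unaccelerated DRS.** With one smooth term and a suitably bounded constant step, Liu and Hu [15] show that the exact last-iterate error has order $1/N$.
- **Lower bounds.** For proximal oracles, the orders $1/N$ for Lipschitz terms and $1/N^2$ for smooth terms are established in [13]. The new part of Theorem 2 is the example that attains the exact constant under Assumption 1. Our lower bounds do not cover randomized methods.
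- **Universal methods.** Adapting to an unknown exponent by supplying a target accuracy follows Nesterov [16]. His method has rate $N^{-(3p-2)/2}$ for gradients that are globally Hölder continuous with exponent $p-1\in[0,1]$. Theorem 3 uses proximal calls and a bound at one point, and gives $N^{-p}$ for every $p\ge1$.
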